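# ON THE LIMITING ACCURACY OF SHUNTED POTENTIOMETERS WORKING INTO A FINITE LOAD

Claude

*Autonomous unpublished manuscript*

The least number $N$ of sections with which a loaded shunted potentiometer reproduces a function $f$ to within $\varepsilon$ is studied as $\varepsilon\to0$. The function is assumed analytic and nonnegative, with $f'>0$, and not a ratio of a linear to a quadratic polynomial. If the supply voltage, total resistance and load are prescribed, then $N\sim C_1\varepsilon^{-1}$. If the voltage and all resistances may be chosen, then $N\sim C_2\varepsilon^{-1/2}$ when $f''$ is negative somewhere. With the same freedom and with $f>0$, $f''>0$, one has $N\sim C_3\varepsilon^{-1/3}$, unless $f''/f^3$ is constant. In that case the order is $\varepsilon^{-1/4}$, which no network of resistors at the taps can improve. The three constants are determined, and two design examples are given.

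A homogeneous resistive track, tapped at several points and shunted between the taps, turns the position $x$ of a sliding contact into a voltage $\varphi(x)$. One wants the error $\Delta=\varphi-f$ to satisfy $\max|\Delta|\le\varepsilon$ with as few sections as possible.

Kislitsyn and Litvin [1] design such a potentiometer in two steps. They place the taps as for the best polygon, on the ground that a large load resistance changes the output little. They then correct the resistances by a method of Remez, noting that the result is only locally best. Here we ask what the best of all designs can achieve.

Without a load the output is a polygon, and the required number of sides is known [2] to be asymptotic to

$$C_0\,\varepsilon^{-1/2},\qquad C_0=\frac14\int_0^1\sqrt{|f''|}\,dx. \tag{1}$$

From the theory of approximation with free knots [3] we borrow the description of a fine partition by its limiting density. The results of that theory do not apply directly, because under load the curvature of each arc is tied to its length. Bending a characteristic deliberately by loading is an old idea in analog computing [4]; see also [5], which we know only by its title. We know of no earlier lower bound, or determination of the order of accuracy, for the loaded circuit.

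**Throughout, $f$ is analytic on $[0,1]$, $f(0)\ge0$, $f'>0$, and $f$ is not a polynomial of degree at most one divided by a polynomial of degree at most two.** There are two design problems.

a) The load, the supply voltage $E>f(1)$ and the total resistance are fixed beforehand, as at the start of the design in [1]. Then (1) is wrong even in order: the least number of sections is asymptotic to $C_1/\varepsilon$, with $C_1>0$ (Theorem 1).

b) The supply voltage and all resistances, including that of the track, may depend on $\varepsilon$. Denote the least number of sections by $N(\varepsilon)$. The load can now be turned to advantage, as the table shows.

| Condition on $f$ | Order of $N(\varepsilon)$ | Theorem |
|---|---|---|
| $f''<0$ somewhere | $\varepsilon^{-1/2}$, with exact constant | 2 |
| $f(0)>0$, $f''\ge0$, $f''(1)>0$; the highest order of a zero of $f''$ is $\nu\ge1$ | $\varepsilon^{-(2\nu+2)/(4\nu+5)}$ | 5 |
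| $f(0)>0$, $f''>0$, $f''/f^3$ not constant | $\varepsilon^{-1/3}$, with exact constant | 3 |
| $f(0)>0$, $f''/f^3$ a positive constant | $\varepsilon^{-1/4}$ | 4 |

All orders in the table require the ratio of track resistance to load resistance to tend to zero. The table omits only convex functions with $f(0)=0$ or $f''(1)=0$. For these we prove only that $N(\varepsilon)$ is $o(\varepsilon^{-1/2})$ and at least of order $\varepsilon^{-1/4}$.

Below, $C$ denotes constants independent of $\varepsilon$ and of the section considered. The notation $u\asymp v$ means $u=O(v)$ and $v=O(u)$.

## 1. The Output Voltage and Its Behavior for Small Errors

We take the load resistance as the unit. The track occupies $[0,1]$ and has resistance $\rho$. Taps $0=x_0<\dots<x_n=1$ divide it into $n$ sections, each of which has a shunt of arbitrary positive resistance or no shunt. Resistors, possibly zero, join $x=0$ to ground and $x=1$ to the supply $E$. The load joins the contact to ground.

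Let the contact stand at the fraction $t$ of a section of length $h$, with track resistance $R=\rho h$ and shunt $r$. The resistances $Rt$, $R(1-t)$ and $r$ form a triangle. With $\tilde R=Rr/(R+r)$, the equivalent star has arms $\tilde Rt$, $\tilde R(1-t)$ and $(R-\tilde R)t(1-t)$. The last arm is in series with the load. Thévenin's theorem therefore gives

$$\varphi=\frac VP,\qquad V=\frac{EZ}{z},\qquad P=p+B,\qquad p=1+\frac{Z(z-Z)}{z},\qquad B=g\,h\,t(1-t). \tag{2}$$

Here $z$ is the total unloaded resistance, $Z(x)$ is the resistance of the chain between ground and the center of the star, and $g=\rho-Z'$. The function $Z$ is continuous and linear on each section, with $0\le Z\le z$ and $0<Z'\le\rho$. Every such function comes from a circuit.

Put $F(Z)=EZ/(zp)$. Since $F'=E(z+Z^2)/(zp)^2>0$, the function $F$ maps $[0,z]$ increasingly onto $[0,E]$. We have

$$\varphi=F(Z)-\varphi B/p=F(Z)-F(Z)B/P. \tag{3}$$

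Thus the output sags below $F(Z)$ between the taps, by an amount of the *first* order in $h$. All the results below come from this sag.

The subscripts $-,0,+$ denote values at the left end, midpoint and right end of a section. We write $D\psi=\frac12(\psi_-+\psi_+)-\psi_0$.

Consider any sequence of circuits with errors at most $\varepsilon\to0$. It has the following four properties.

**(i)** *The greatest section length $h_{\max}$ tends to zero.*

Otherwise, along a subsequence, a fixed interval lies within one section. Divide $V$ and $P$ by the maximum of $P$ on this interval. Both polynomials are then bounded, and a further subsequence gives $V_\infty=fP_\infty$ with $P_\infty\not\equiv0$. This contradicts the assumption on $f$.

**(ii)** *$1\le P\le1+C\rho$.*

We have $|dp/dZ|\le1$ and $p-1\le Z$, so $d\log F/dZ\le2/(p-1)$. Along the track, $Z$ changes by at most $\rho$, while $\log F$ increases by at least a positive constant. Hence $\min(p-1)\le C\rho$. Finally, $p$ changes by at most $\rho$, and $B\le\rho/4$.

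**(iii)** *If $n\varepsilon\to0$, then $\rho\to0$.*

Suppose $\rho\ge\rho_0>0$ along a subsequence, so that $P\le C\rho$. Since $\varphi P$ is linear on a section, $|D(fP)|=|D(\Delta P)|\le C\rho\varepsilon$. Also

$$D(fP)=f_0\,DP+P_-\,Df+\tfrac12(f_+-f_0)(P_+-P_-).$$

Here $|P_+-P_-|\le\rho h$, and $-DP\ge gh/4$ because $p$ is concave. Therefore $f_0gh\le C\rho(h^2+\varepsilon)$. Summing over the sections gives

$$\sum f_0\,(g/\rho)\,h\le C(h_{\max}+n\varepsilon)\to0.$$

Since $0\le g/\rho\le1$ and $f>0$ on $(0,1]$, it follows that $y=(Z-Z(0))/\rho\to x$ uniformly.

On the whole track, $V$ and $p$ are polynomials in $y$ of degrees at most one and two. At the taps $V=\varphi p$, and the taps become dense. Dividing by $\max p$ and passing to a limit gives the same contradiction as in (i).

**(iv)** *If $\rho\to0$, then $V\to f$ uniformly, $1/E$ is bounded, and $\alpha=z/E$ satisfies $\limsup\alpha/\rho\le1/\max f'$.*

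The first two claims follow from (ii) and $E\ge V$. The third follows from $Z=\alpha V$ and $Z(x'')-Z(x')\le\rho(x''-x')$, applied to fixed points $x'<x''$.

## 2. The Number of Sections for a Prescribed Supply and Total Resistance

Fix $E>f(1)$ and $z>0$. The taps, shunts, end resistors and $\rho$ are otherwise free. Let $\zeta=F^{-1}\circ f$; this is the resistance law determined by Eq. (16) of [1]. Put

$$w=\frac{f}{p(\zeta)},\qquad C_1=\frac18\int_0^1 w\,(\max\zeta'-\zeta')\,dx. \tag{4}$$

By the assumption on $f$, the function $\zeta$ is not linear. Hence $C_1>0$.

*Lower bound.* At the taps $Z=\zeta+O(\varepsilon)$. By (i), $Z\to\zeta$ uniformly, so $\liminf\rho\ge\max\zeta'$. Formula (3) gives

$$D\varphi=DF(Z)+(\varphi/p)_0\,gh/4,$$

where $|DF(Z)|\le C(h+\varepsilon)^2$ and $D\varphi\le2\varepsilon+Ch^2$. Summing, we obtain

$$\sum(\varphi/p)_0\,[\rho h-(Z_+-Z_-)]\le8n\varepsilon(1+C\varepsilon)+Ch_{\max}.$$

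The weights $\varphi/p$ tend uniformly to $w$, and the increasing functions $Z$ tend uniformly to $\zeta$. The left side therefore has lower limit at least $8C_1$, and $\liminf n\varepsilon\ge C_1$.

*Construction.* Fix $\rho>\max\zeta'$ and $\delta>0$. Put $\psi=w(\rho-\zeta')$ and $\omega=\psi/(\psi+\delta)$, so that $0\le\omega<1$. Divide the track into

$$n=\Big\lceil\frac1{8\varepsilon}\int_0^1(\psi+\delta)\,dx\Big\rceil$$

sections carrying equal integrals of $\psi+\delta$. Their lengths are $h\sim8\varepsilon/(\psi+\delta)$.

At the taps set $Z=F^{-1}(f+\varepsilon\omega)$. Then $Z'=\zeta'+o(1)$, so the circuit is realizable for small $\varepsilon$. By (3),

$$\Delta=\varepsilon\omega\,[1-8t(1-t)]+o(\varepsilon),$$

so $|\Delta|\le\varepsilon$ for small $\varepsilon$. It remains to let $\delta\to0$ and $\rho\to\max\zeta'$. Together with (iii), this proves the following.

**Theorem 1.** *For fixed $E>f(1)$ and $z>0$, the least number of sections is asymptotic to $C_1/\varepsilon$. If instead the only restriction is $\rho\ge\rho_0>0$, at least a constant multiple of $1/\varepsilon$ sections is still needed.*

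## 3. The Error on One Section for a Light Load

Now suppose that $\rho$ is small, $\alpha=O(\rho)$, and $V$ and $1/E$ are bounded. By (iii) and (iv), this covers every sequence of circuits with $n\varepsilon\to0$. We can write

$$F(Z)=\Phi(V)=\frac{V}{1+\alpha V(1-V/E)},\qquad \Phi'=1+O(\rho),\qquad\Phi''=O(\rho).$$

Let the errors at the taps be at most $\varepsilon_0\le1$ in modulus. Since $\Phi(V)=f+\Delta$ there,

$$V_+-V_-=(f_+-f_-+\Delta_+-\Delta_-)(1+O(\rho)). \tag{5}$$

Put

$$k(x)=f(x)\,[\rho-\alpha f'(x)].$$

In the estimates below, $f'$, $f''$ and $k$ are taken at the midpoint, and $M$ is the maximum of $|f'''|$ on the section.

By (5), $\Phi(V)$ differs from its chord by $O(\rho h^2+\rho\varepsilon_0)$. Also

$$gh=(\rho-\alpha f')h+O(\rho h^3+\rho^2h+\rho\varepsilon_0),\qquad \Phi(V)/P=f_0+O(h+\rho+\varepsilon_0).$$

The function $f$ lies below its chord by $t(1-t)f''h^2/2+O(Mh^3)$. Substitution in (3) gives

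$$\Delta=(1-t)\Delta_-+t\Delta_++t(1-t)\left(\tfrac12f''h^2-kh\right)+O(Mh^3+\rho h^2+\rho^2h+\rho\varepsilon_0). \tag{6}$$

For a sequence of circuits with errors at most $\varepsilon\to0$ and with $\rho\to0$, the choice $t=\frac12$ yields, uniformly over the sections,

$$\left|\tfrac12f''h^2-kh\right|\le8\varepsilon+o(h^2+\rho h+\varepsilon). \tag{7}$$

We also need the third derivative. Suppose $h\ge\varepsilon_0$, so that $V'$ is bounded by (5), and suppose that $\lambda=g/h$ is bounded. With $s$ measured from the midpoint, $B=\lambda(h^2/4-s^2)$. Replacing $p$ by $1$ in (2) changes $\varphi'''$ by $O(\alpha)$. For $\Psi=1/(1+B)$ we have $\Psi''=2\lambda+O(\lambda^2h^2)$ and $\Psi'''=O(\lambda^2h)$. Since $(V\Psi)'''=3V'\Psi''+V\Psi'''$,

$$\varphi'''=6\lambda V'+O(\rho+\lambda^2h),\qquad V'=f'+O(\rho+h^2+\varepsilon_0/h). \tag{8}$$

Two elementary facts accompany (8). If $|\Delta'''|\ge T$ on an interval of length $h$, a third difference shows that $\max|\Delta|\ge Th^3/216$. If $|\Delta'''|\le T$ and $\Delta$ has three zeros in the interval, then $|\Delta|\le Th^3$.

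In all later constructions we fix $E>f(1)$ and a ratio $\alpha/\rho$ strictly between $0$ and $1/\max f'$. We prescribe the taps and the errors at them, with $f+\Delta\ge0$, and set $V=\Phi^{-1}(f+\Delta)$ there. By (5) there is a constant $\Lambda$ such that, for small $\rho$ and $\varepsilon_0$, the condition $0<\alpha V'\le\rho$ holds on every section with $h\ge\Lambda\varepsilon_0$. Any design made of such sections is therefore realizable.

A section of length $\Lambda\varepsilon_0$ will be called a *link*. By (6), the error on a link is linear up to $o(\varepsilon_0)$. One link thus carries the error from any prescribed value to any other.

## 4. Functions with a Concave Part

For $a\ge0$ and $c\ge a\max f'$, put

$$\kappa=f\,(c-af'),\qquad d=\frac{\sqrt{\kappa^2+16|f''|}-\kappa\,\operatorname{sgn}f''}{16},\qquad C_2=\inf_{c,a}\int_0^1d\,dx. \tag{9}$$

Where $f''\neq0$, the number $1/d$ is the largest $\eta>0$ satisfying

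$$|f''\eta^2-2\kappa\eta|\le16. \tag{10}$$

*Construction.* By continuity of the integral, we may assume $a>0$ and $c>a\max f'$. Take $\rho=c\sqrt\varepsilon$ and $\alpha=a\sqrt\varepsilon$. Remove from $[0,1]$ neighborhoods, of total length $\delta$, of its ends and of the zeros of $f''$.

On the remaining closed intervals put $\eta=(1-\gamma)/d$ and $b=(f''\eta^2-2\kappa\eta)/8$. For sufficiently small $\gamma\in(0,\delta)$ we have $|b|<2$ there. Lay off successive sections of length $\eta\sqrt\varepsilon$, evaluating $\eta$ at the left end, and prescribe the tap errors $-\varepsilon b/2$. By (6),

$$\Delta=\varepsilon b\,[4t(1-t)-\tfrac12]+o(\varepsilon),$$

which is at most $\varepsilon$ in modulus for small $\varepsilon$.

Cover the rest of the track by sections of length about $\eta_0\sqrt\varepsilon$ with zero tap errors, using one link at each junction. By (6), a sufficiently small $\eta_0$, independent of $\delta$, keeps the error below $\varepsilon$. Hence

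$$n\sqrt\varepsilon\le\frac1{1-\delta}\int_0^1 d\,dx+\frac{\delta}{\eta_0}+o(1),$$

and $\limsup N(\varepsilon)\sqrt\varepsilon\le C_2$.

*Lower bound.* If $f''\ge0$, then taking $a=0$ and $c\to\infty$ shows that $C_2=0$, and there is nothing to prove. Otherwise, take any sequence of optimal circuits. By the construction $n=O(\varepsilon^{-1/2})$, so (iii) gives $\rho\to0$. By (iv), we may assume $\alpha/\rho\to\theta\le1/\max f'$.

There is a closed interval on which $f>0$, $f''<0$ and $\theta f'<1$. On it $k\asymp\rho$, and the two terms on the left of (7) have the same sign. Thus $h=O(\varepsilon/\rho)$ there. Since $n=O(\varepsilon^{-1/2})$, this forces $\rho=O(\sqrt\varepsilon)$.

Pass to a subsequence with $\rho/\sqrt\varepsilon\to c$ and $\alpha/\sqrt\varepsilon\to a$. The pair $(c,a)$ is admissible in (9). On a closed interval where $f''\ne0$, inequality (7) shows that $\eta=h/\sqrt\varepsilon$ is bounded and satisfies (10) up to $o(1)$. Hence $hd\le(1+o(1))\sqrt\varepsilon$.

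Sum over the sections, and exhaust the set where $f''\neq0$ by finite unions of such intervals. The result is $\liminf n\sqrt\varepsilon\ge\int d\,dx\ge C_2$. We have proved the following.

**Theorem 2.** *$N(\varepsilon)=(C_2+o(1))\,\varepsilon^{-1/2}$. The constant $C_2$ is positive exactly when $f''<0$ somewhere.*

Positivity holds because $d\ge\frac14\sqrt{|f''|}$ wherever $f''<0$.

Formula (9) also tells when the load helps. Its integral is convex in $(c,a)$ and equals $C_0$ at the origin. Its directional derivative there is $-\frac1{16}\int\kappa\operatorname{sgn}f''\,dx$. Testing the two edges of the admissible cone, we find that $C_2<C_0$ if and only if

$$\int_0^1f\operatorname{sgn}f''\,dx>0\quad\text{or}\quad\int_0^1f\,(\max f'-f')\operatorname{sgn}f''\,dx>0.$$

In particular, for concave $f$ no choice of resistances improves on (1).

## 5. Functions with a Positive Second Derivative

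Assume $f>0$ and $f''>0$ on $[0,1]$. By (6), the sag cancels the curvature of $f$ when $h\approx2k/f''$. The remaining error is governed by

$$\mu=f'''-3f'f''/f=f^3\,(f''/f^3)'.$$

That error is nearly a cubic on each section, and it must be continuous at the taps. This leads to an auxiliary problem of Chebyshev type.

For $A\ge0$, a *chain* of length $j$ is a sequence of polynomials $q_1,\dots,q_j$ of the form $32At^3+(\text{lower terms})$ such that $|q_i|\le1$ on $[0,1]$ and $q_i(1)=q_{i+1}(0)$. Let $m(A)\in\{0,1,\dots,\infty\}$ be the supremum of the lengths of chains.

By scaling and compactness, the set where $m(A)\ge j$ is a closed interval $[0,A_j]$ for every $j\ge1$. Chebyshev's theorem on the monic cubic of least deviation gives $A_1=1$. The polynomial $32At(t-\frac12)(t-1)$ shows that $m(A)=\infty$ for $A\le3\sqrt3/8$. For larger $A$, the identity

$$q(1)-q(0)=\tfrac{16}3A+\sqrt3\left[q\big(\tfrac12+\tfrac1{\sqrt{12}}\big)-q\big(\tfrac12-\tfrac1{\sqrt{12}}\big)\right]$$

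gives $m(A)\le3/(8A-3\sqrt3)$. In that range the error drifts from tap to tap and must be reset periodically.

For $a\ge0$ and $c>af'(1)$, put

$$\eta=\frac{2f\,(c-af')}{f''},\qquad A=\frac{|\mu|\,\eta^3}{192},\qquad C_3=\inf_{c,a}\int_0^1\Big(1+\frac1{m(A)}\Big)\frac{dx}{\eta}, \tag{11}$$

with $1/0=\infty$ and $1/\infty=0$. The integral is finite exactly when $A\le1$ everywhere, which holds for small $c$. If $\mu\not\equiv0$, this condition bounds $\eta$ on a fixed interval, so $C_3>0$. If $\mu\equiv0$, then $C_3=0$.

*Interpolation at three points of every section.* Fix $a>0$ and $c>af'(1)$, and let $S(x)=\int_0^x dx/\eta$. For small $\tau>0$, put $L=\lfloor S(1)/\tau\rfloor$ and $\xi_i=S^{-1}(i\tau)$. For each $i=1,\dots,L$, let three numbers $e_i^-,e_i^0,e_i^+$ of modulus at most $\tau^3$ be given.

We shall build a circuit with $L$ main sections, and with a link of length $\Lambda\tau^3$ after the $i$th whenever $i<L$ and $e_i^+\ne e_{i+1}^-$. The $i$th main section will lie within $o(1)$ of $\xi_i$ and satisfy

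$$(\Delta_-,\Delta_0,\Delta_+)=(e_i^-,e_i^0,e_i^+),\qquad h\sim\tau\eta(\xi_i),\qquad\Delta'''=-\mu+O(\tau). \tag{12}$$

Continue $f$ slightly beyond $x=1$, and introduce unknowns $|u_i|\le\tau^{1/2}$ and $|v|\le\tau^{1/4}$. Set $\rho=(1+v)c\tau$ and $\alpha=(1+v)a\tau$. Starting at $0$, lay off the sections with the prescribed tap errors. If the $i$th main section starts at $x$, give it the length

$$h=(1+u_i)\,\frac{2k(x)}{f''(x)}=(1+u_i)(1+v)\,\tau\eta(x).$$

By (6),

$$\Delta_0-e_i^0=\tfrac14kh\,u_i+O(\tau^3),\qquad kh\asymp\tau^2. \tag{13}$$

This has the sign of $u_i$ when $u_i=\pm\tau^{1/2}$, whatever the other unknowns. The last tap $X$ satisfies $S(X)=(1+v)S(1)+O(\tau^{1/2})$. Thus $X-1$ has the sign of $v$ when $v=\pm\tau^{1/4}$.

The Poincaré–Miranda theorem [6] states that a continuous map of a box in $\mathbb R^l$ into $\mathbb R^l$ has a zero if, for each $j$, its $j$th component has opposite signs on the two faces perpendicular to the $j$th axis. We can therefore arrange that $X=1$ and $\Delta_0=e_i^0$ for all $i$.

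Equation (13) then gives $u_i=O(\tau)$, so $\lambda=f''/(2f)+O(\tau)$. By (8), $\varphi'''=3f'f''/f+O(\tau)$. This proves (12).

*Construction.* Take $(c,a)$ for which the integral in (11) is finite, and a small $\delta>0$. Multiply both parameters by $1-\delta$ and then increase the second slightly. The new pair has a positive second parameter, and its function $\tilde\eta$ satisfies $(1-2\delta)\eta\le\tilde\eta\le(1-\delta)\eta$. We apply the interpolation just proved to this pair, with $\tau=\varepsilon^{1/3}$.

Let $j(x)=\min\{m(A(x)),\lceil1/\delta\rceil\}$, where $A$ belongs to the original pair. This is a step function with finitely many jumps, because $A^2$ is analytic. Divide $1,\dots,L$ into consecutive groups. A group beginning at $i$ has $j(\xi_i)$ members, except that the last may have fewer.

For each group choose a chain with parameter $A(\xi_i)$. Multiply it by $\pm(\tilde\eta/\eta)^3$, evaluated at $\xi_i$, so that its leading coefficient becomes $-\mu\tilde\eta^3/6$. Its members $q$ now satisfy $|q|\le1-\delta$. Prescribe the errors $\varepsilon q(0)$, $\varepsilon q(\frac12)$, $\varepsilon q(1)$ on the corresponding sections.

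By (12), the function $\Delta/\varepsilon-q$ of $t$ has three zeros and a third derivative that is $o(1)$. Hence $|\Delta|\le\varepsilon$ on the main sections for small $\varepsilon$. The same holds on the links, which occur only between groups. Therefore

$$n\,\varepsilon^{1/3}\le\int_0^1\Big(1+\frac1{j(x)}\Big)\frac{dx}{\tilde\eta}+o(1).$$

Letting $\delta\to0$ gives $\limsup N(\varepsilon)\,\varepsilon^{1/3}\le C_3$.

*Lower bound.* We may assume $\mu\not\equiv0$. Take any sequence of optimal circuits. Then $n=O(\varepsilon^{-1/3})$ and $\rho\to0$, and we may assume $\alpha/\rho\to\theta\le1/f'(1)$. On each interval $J=[0,1-\delta]$ we have $k\asymp\rho$.

By (7), $h=O(\rho+\sqrt\varepsilon)$ on $J$. Since $n=O(\varepsilon^{-1/3})$, it follows that $\rho\ge\varepsilon^{1/3}/C$. Dividing (7) by $\rho^2$ now shows that every section in $J$ is of one of two kinds:

$$\text{short: }h=O(\varepsilon/\rho);\qquad\qquad\text{long: }h=(1+o(1))\,2k/f''.$$

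The short sections have total length $O(n\varepsilon/\rho)=o(1)$.

On a long section, (8) gives $V'=f'+o(1)$, then $\lambda=f''/(2f)+o(1)$, and finally $\Delta'''=-\mu+o(1)$. Applying this near a point where $\mu\ne0$, we get $\rho^3=O(\varepsilon)$. Pass to a subsequence with $\rho/\varepsilon^{1/3}\to c>0$ and $\alpha/\varepsilon^{1/3}\to a\le c/f'(1)$. Define $\eta$ and $A$ by (11).

Let $I\subset J$ be a closed interval. It contains $(1+o(1))\,\varepsilon^{-1/3}\int_Idx/\eta$ long sections. Put $j=m(\min_IA)$.

If $j$ is finite, then for small $\varepsilon$ there cannot be $j+1$ consecutive long sections in $I$. Otherwise, along a subsequence, they would converge to a point $x\in I$. The functions $\pm\Delta/\varepsilon$ on them would converge to a chain of length $j+1$ with parameter $A(x)$, although $m(A(x))\le j$.

Thus $j\ge1$, and each run of at most $j$ long sections, other than the last, is followed by a short one. Whether $j$ is finite or not, $I$ contains at least

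$$(1+o(1))\,\varepsilon^{-1/3}\Big(1+\frac1j\Big)\int_I\frac{dx}\eta$$

sections.

Sum over a partition of $J$ and refine the partition indefinitely. The function $1/m$ is nondecreasing and continuous from the left, so monotone convergence applies. Letting $\delta\to0$, we find that $\liminf n\varepsilon^{1/3}$ is at least the integral in (11). That integral would diverge at $x=1$ if $c=af'(1)$. Hence the pair $(c,a)$ is admissible, and the lower limit is at least $C_3$.

**Theorem 3.** *If $f>0$ and $f''>0$ on $[0,1]$, then $N(\varepsilon)=(C_3+o(1))\,\varepsilon^{-1/3}$. The constant $C_3$ is positive unless $f''/f^3$ is constant.*

## 6. The Highest Attainable Order

Let $f>0$ and $f''=Kf^3$ with $K>0$. An example is $f=1/\operatorname{sl}(b-x)$ with $1<b<1.3$, where $\operatorname{sl}$ is the lemniscatic sine. Here $\mu\equiv0$. Apply (12) with all prescribed errors zero. Then $\Delta'''=O(\tau)$, so $O(1/\tau)$ sections give $\Delta=O(\tau^4)$.

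To see that this order cannot be exceeded, return to a general $f$. Attach an arbitrary network of resistors to the taps and supply terminals, leaving only the load on the contact. On each section the open-circuit voltage is still linear. A unit current injected at the contact acts on the rest of the network as currents $1-t$ and $t$ injected at the two taps. The potential it produces at the contact is the linear interpolant of the tap potentials plus $\rho ht(1-t)$, which is quadratic in $t$. So again $\varphi=V/P$, with $V$ linear and $P$ quadratic.

The functions $1,x,f,xf,x^2f$ are analytic and linearly independent. Their Wronskian is therefore nonzero on some closed interval $J$. Scale $V$ and $P$ so that their five coefficients form a unit vector, and put $G=V-fP$.

At every point of $J$, one of $|G|,|G'|,\dots,|G^{(4)}|$ is at least $1/C$, while $|G^{(5)}|\le C$. By Taylor's formula, $\max|G|\ge h^4/C$ on every sufficiently short subinterval of $J$ of length $h$. On the section itself, $|G|=|P\Delta|\le C\varepsilon$. Each section thus covers only $O(\varepsilon^{1/4})$ of $J$.

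**Theorem 4.** *With any network of resistors at the taps, and only the load on the contact, at least a constant multiple of $\varepsilon^{-1/4}$ sections is needed. If $f>0$ and $f''/f^3$ is a positive constant, the shunted potentiometer attains this order: $N(\varepsilon)\asymp\varepsilon^{-1/4}$.*

## 7. Convex Functions Whose Second Derivative Has Zeros

Let $f(0)>0$, $f''\ge0$ and $f''(1)>0$. Let $\nu\ge1$ be the highest order of a zero of $f''$, and put $\sigma=\varepsilon^{1/(4\nu+5)}$.

*Construction.* Take $\rho=\sigma^{2\nu+2}$, $\alpha=\rho/(2\max f')$, and zero tap errors. Then $k\asymp\rho$. At distance at least $\sigma/2$ from the zeros of $f''$, we have $f''\ge\sigma^\nu/C$ and $|f'''|\le Cf''/\sigma$.

Lay off sections from left to right. Suppose the current tap is at distance at least $\sigma$ from the zeros and from $x=1$. There $h_*=2k/f''=O(\sigma^{\nu+2})$. For $h_*/2\le h\le2h_*$, the function $f''$ is constant on the section up to a factor $1+o(1)$, and the remainder in (6) is $o(\rho h)$. Some $h$ in this range therefore gives $\Delta_0=0$.

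On this section $\lambda=O(f'')$, so (8) gives $\Delta'''=O(f''/\sigma)$. Hence

$$|\Delta|\le\frac{Cf''h^3}{\sigma}\le\frac{C\rho^3}{\sigma (f'')^2}\le C\sigma^{4\nu+5}=C\varepsilon.$$

There are $O(1/\rho)$ such sections.

At any other tap, start a section of length $\varepsilon/\rho=\sigma^{2\nu+3}$, cutting off the last one at $x=1$. Its error is $O(h^2+\rho h)=O(\varepsilon)$. These sections cover a length $O(\sigma)$, so their number is also $O(\sigma^{-2\nu-2})$. Rescaling $\varepsilon$ by a constant gives $N(\varepsilon)=O(\sigma^{-2\nu-2})$.

*Lower bound.* Suppose that $n\sigma^{2\nu+2}\to0$ along a sequence. Then $\rho\to0$. On a closed interval where $f''>0$, (7) gives $h=O(\rho+\sqrt\varepsilon)$. Since $\sqrt\varepsilon=o(\sigma^{2\nu+2})$, it follows that

$$\rho/\sigma^{2\nu+2}\to\infty. \tag{14}$$

Let $x_*<1$ be a zero of order $\nu$. By (iv), $k\asymp\rho$ near $x_*$. Consider a section meeting $[x_*,x_*+\sigma]$, and let $y$ be the greatest distance of its points from $x_*$. Then $h/2\le y\le\sigma+h$. Formula (6) gives

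$$\rho h\le C'(y^\nu h^2+\varepsilon)$$

with a fixed constant $C'$.

Assume $h>2C'\varepsilon/\rho$. Then $\rho\le2C'y^\nu h$, so $\lambda=O(y^\nu)$ and, by (8), $\varphi'''=O(y^\nu)$. On the quarter of the section adjoining the end farthest from $x_*$, we have $|f'''|\ge y^{\nu-1}/C$. As $y\to0$, it follows that

$$y^{\nu-1}h^3\le C\varepsilon.$$

This excludes $h\ge\sigma$, so $y\le2\sigma$. But then $\rho^3\le Cy^{3\nu}h^3\le C\sigma^{2\nu+1}\varepsilon=C\sigma^{6\nu+6}$, contrary to (14).

Thus every section meeting $[x_*,x_*+\sigma]$ has length $O(\varepsilon/\rho)$. This gives $n\ge\sigma\rho/(C\varepsilon)$, and (14) implies $n\sigma^{2\nu+2}\to\infty$, a contradiction.

**Theorem 5.** *If $f(0)>0$, $f''\ge0$, $f''(1)>0$, and the highest order of a zero of $f''$ is $\nu\ge1$, then $N(\varepsilon)\asymp\varepsilon^{-(2\nu+2)/(4\nu+5)}$.*

## APPENDIX

### Two Design Examples

**1. The sine potentiometer of [1].** Here $f=\sin x$ on $[0,1.4486]$, the load is 50 ohms, the total resistance is 14 ohms, and $E=1.04$ volts. With the initial resistances of [1], formula (2) at $x=1.3$ gives $V=0.97156$, $p=1.01721$ and $B=0.01407$. Hence $\varphi=0.94209$, as in Table 1 of [1]. The sag accounts for $0.0130$ of the deviation $0.0215$, so at this point it is already the larger part with four sections.

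The integral (4) is unchanged by rescaling $x$. Numerical quadrature gives $C_1\approx0.015$. With these data the least number of sections therefore grows like $0.015/\varepsilon$, whereas the polygonal estimate (1) is about $0.27/\sqrt\varepsilon$.

**2. An exponential potentiometer.** Take $f=e^x$ on $[0,1]$, four equal sections, and $E=e$. Let $V$ interpolate $f$ at the taps, and let $Z=\alpha V$ with $\alpha$ small. Put $\beta=\frac18$, $b=\cosh\beta-1$ and $\rho=16b\approx0.1252$.

First let $\alpha\to0$. On a section with midpoint $\xi$, put $s=2t-1$. Then $P=1+b(1-s^2)$ and $P\Delta=e^{\xi}(G_1+G_2)$, where

$$G_1=(s\sinh\beta-\sinh\beta s)-b(1-s^2)\sinh\beta s,$$

$$G_2=(1+bs^2-\cosh\beta s)-b(1-s^2)(\cosh\beta s-1).$$

The function $G_1$ is odd and $G_2$ is even, so it suffices to take $0\le s\le1$. Power series give the following bounds.

- The first term of $G_1$ lies between $s(1-s^2)\beta^3/6$ and $s(1-s^2)\beta^3/2$.
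- The term subtracted from it lies between $s(1-s^2)\beta^3/2$ and $s(1-s^2)\,b\sinh\beta$.
- Both terms of $G_2$ lie between $0$ and $b^2s^2(1-s^2)$.

Consequently

$$|\Delta|\le e^{7/8}\left[\frac2{3\sqrt3}\Big(b\sinh\beta-\frac{\beta^3}6\Big)+\frac{b^2}4\right]<6.5\cdot10^{-4}.$$

A positive $\alpha$ changes $P$ by at most $\alpha e/4$, and therefore changes $\varphi$ by less than $2\alpha$. For $\alpha\le2.5\cdot10^{-5}$, the error is below $7\cdot10^{-4}$.

For comparison, on each side of a polygon with error $\varepsilon$ we have $2\varepsilon\ge Df=\frac12(\sqrt{f_+}-\sqrt{f_-})^2$. A polygon with $n$ sides thus has error at least $(\sqrt e-1)^2/(4n^2)$. This exceeds $6.5\cdot10^{-3}$ for $n=4$ and $7.3\cdot10^{-4}$ for $n=12$. An unloaded potentiometer needs at least thirteen sections to match these four.

## LITERATURE CITED

[1] S. G. Kislitsyn and F. L. Litvin, "On calculating function-generating shunted potentiometers for Chebyshev approximations," Automation and Remote Control 20, 11 (1959), pp. 1474–1483.

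[2] C. L. Frenzen, T. Sasao and J. T. Butler, "On the number of segments needed in a piecewise linear approximation," J. Comput. Appl. Math. 234 (2010), pp. 437–446.

[3] D. E. McClure, "Nonlinear segmented function approximation and analysis of line patterns," Quart. Appl. Math. 33 (1975), pp. 1–37.

[4] G. A. Korn and T. M. Korn, Electronic Analog Computers, 2nd ed., McGraw-Hill (New York, 1956).

[5] D. W. C. Shen, "Approximating nonlinear functions by shunt-loading tapped potentiometers in analogue computing machines," Electronic Engng. 29, 355 (1957), pp. 434–439.

[6] W. Kulpa, "The Poincaré–Miranda theorem," Amer. Math. Monthly 104 (1997), pp. 545–550.
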